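# A Short Proof of Round-Differential-Privacy for Volume Matching in Dark Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a trusted curator returns a private output to each client, corrupted clients may learn about both the input and the output of an honest one. Chiang, David, Gama and Lebeda bound both leaks for their dark pool mechanism rDP-Volume-match. Over a privacy epoch of $m$ rounds with fixed inputs, it gives each trader $(\varepsilon^{\mathsf{in}}+\varepsilon^{\mathsf{out}},\delta^{\mathsf{out}})$-input privacy and $(\varepsilon^{\mathsf{out}},\delta^{\mathsf{out}})$-correlated-output privacy.

We give a short, self-contained proof with the same parameters. One injection on the curator's randomness, which flips at most one coin and shifts one noise value by at most one unit, yields both guarantees for all $m$. No composition theorem is used. As in the original proof, orders are matched in a fixed priority order and the frozen amounts of the two assets have a fixed sum. Examples show that neither convention can be dropped.

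**2012 ACM Subject Classification** Security and privacy → Privacy-preserving protocols

**Keywords and phrases** Differential Privacy, Correlated Outputs, Dark Pools, Randomness Alignment

## 1 Introduction

Differential privacy [6] limits what a released result reveals about one input. A curator who answers each client privately has a second secret to protect, namely the answer itself. Dark pools illustrate the difficulty. Every executed sale has a buyer, so a seller learns something about another trader's order and about its execution.

Chiang, David, Gama and Lebeda [3] call protection against both leaks *round-differential-privacy*. Their mechanism rDP-Volume-match matches unit orders and then randomizes each execution. A liquidity provider absorbs the resulting imbalance, which is masked by freezing a random part of the provider's funds until the end of a *privacy epoch*. Their main result [3, Theorem 11] bounds both leaks for each trader, for fixed inputs and for as long as the funds stay frozen.

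The proof in [3] proceeds in four stages:

1. Input privacy against corrupted traders follows from a case analysis of the matching (Lemma 12).
2. Output privacy against the liquidity provider follows from a separate computation (Lemma 13).
3. That computation is reused for changed inputs and joined to the first stage by the composition theorem of differential privacy (Lemma 14).
4. A second composition theorem passes from one round to $m$ rounds (Theorem 9).

In this work, we replace these stages by one change of variables (§3). To conceal a change in an honest trader's order or execution, we flip the coin of any other trader whose match has changed, and let the frozen amount absorb the honest trade. All other outputs of the epoch are then exactly as before. Traders, the provider and the remaining rounds thus need no separate treatment, and the two privacy guarantees are instances of one inequality. At most one coin is flipped, which we read off from the balance of matched buys and sells.

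Like the original proof, ours concerns the mechanism with a fixed priority order and frozen amounts of fixed sum. In §4, which the main proof does not use, we show that the theorem fails without these conventions. We also derive input privacy for the double auction of [3], and its output privacy conditional on the clearing prices.

### 1.1 Related Work

**Differentially private markets.** The model, mechanism and theorem are due to [3], and we know of no other proof. Two facts that we reprove also appear there: one order affects at most one other match, and a unit shift of the frozen amount is cheap except at an endpoint. Our contribution is the shorter argument. The survey [1] describes the mechanism but does not set out to validate privacy claims. Diana et al. [4] study call auctions under joint differential privacy [9], which corresponds to the input half of the guarantee.

**Proof techniques.** Mapping the randomness of one execution to that of another is a standard method, known as *randomness alignment* [12, 5] and closely related to coupling proofs [2]. We apply it after conditioning on the honest output, which lets one map serve both guarantees. The principle that a new buyer helps sellers and hurts other buyers is familiar from assignment markets [10]. The coins implement randomized response [11], and the freezing distribution is a truncated form of geometric noise [8, 7].

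## 2 Preliminaries

**The trusted curator.** An epoch has $m$ rounds. In each, $n$ traders and a liquidity provider send inputs to a curator, who uses fresh randomness and answers each party privately. Trader $i$ submits $x_i\in\{+1,-1,0\}$, meaning a unit buy, a unit sell or a dummy order, and receives $y_i\in\{0,x_i\}$. We write $\bar{\mathbf x}$ for all inputs of the epoch. As in [3, Definition 8], these are arbitrary but fixed.

**The adversarial view.** Fix an honest trader $h$ and a round $j$. Symbols such as $x_h$ and $y_h$ refer to round $j$. Let $V$ be the list of *all* outputs of the epoch except $y_h$, including those of the provider. The outputs of any coalition excluding $h$ are part of $V$, so a guarantee for $V$ covers every such coalition. Inputs $\bar{\mathbf x},\bar{\mathbf x}'$ are *neighbouring* if they agree except possibly in $x_h$, and $x_h=0$ or $x'_h=0$.

▶ **Definition 1 ($m$-round-DP [3]).** *A mechanism is $(\varepsilon_a,\delta_a)$-$(\varepsilon_b,\delta_b)$-$m$-round-differentially-private if the following hold for all $h$, $j$ and all sets $\mathcal S$ of views. For all neighbouring $\bar{\mathbf x},\bar{\mathbf x}'$,*

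$$\Pr_{\bar{\mathbf x}}[V\in\mathcal S]\le e^{\varepsilon_a}\Pr_{\bar{\mathbf x}'}[V\in\mathcal S]+\delta_a. \tag{a}$$

*For all $\bar{\mathbf x}$ and all sets $\mathcal S^h$ for which both conditioning events have positive probability,*

$$\Pr_{\bar{\mathbf x}}[V\in\mathcal S\mid y_h\in\mathcal S^h]\le e^{\varepsilon_b}\Pr_{\bar{\mathbf x}}[V\in\mathcal S\mid y_h\notin\mathcal S^h]+\delta_b. \tag{b}$$

## 3 Round-DP volume matching

### 3.1 The mechanism

We recall one round of rDP-Volume-match [3, §4.1], with the matching rule of [3, Fig. 6]. Its parameters are $\varepsilon^{\mathsf{in}},\varepsilon^{\mathsf{out}},\delta^{\mathsf{out}}>0$ and an integer $\rho^{\mathsf{max}}\ge1$.

**Deterministic matching.** An order is matched if its position on its own side is at most the size of the opposite side. That is, $\mathsf{match}_i=1$ if $x_i\ne0$ and

$$|\{k\le i: x_k=x_i\}|\ \le\ |\{k: x_k=-x_i\}|, \tag{1}$$

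and $\mathsf{match}_i=0$ otherwise. The matching is *balanced*: out of $B$ buys and $S$ sells, exactly $\min(B,S)$ of each are matched.

**Randomness.** The curator independently draws coins $c_1,\dots,c_n\in\{0,1\}$ and an integer $\rho\in\{0,\dots,\rho^{\mathsf{max}}\}$, with

$$\Pr[c_i=1]=\frac1{1+e^{\varepsilon^{\mathsf{in}}}},\qquad \Pr[\rho=k]=\delta^{\mathsf{out}}\,e^{\varepsilon^{\mathsf{out}}\min(k,\,\rho^{\mathsf{max}}-k)}. \tag{2}$$

The second formula is Eq. 4 of [3], and the parameters are required to make it a probability distribution.

**Outputs.** The amounts $\rho$ and $\rho^{\mathsf{max}}-\rho$ of the two assets are frozen and remain secret during the epoch. Trader $i$ receives $y_i$, and the provider, whose input is $(x_0^{\mathsf{liq}},x_1^{\mathsf{liq}})$, receives $(x_0^{\mathsf{liq}}-z,\ x_1^{\mathsf{liq}}-\rho^{\mathsf{max}}+z)$, where

$$y_i=x_i\cdot(\mathsf{match}_i\oplus c_i),\qquad z=\rho+\sum_{i=1}^n y_i. \tag{3}$$

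The sign of the imbalance follows [3, Fig. 2]. The opposite convention only exchanges the names "buy" and "sell".

### 3.2 Privacy for inputs and correlated outputs

▶ **Theorem 2 ([3, Theorem 11]).** *Over a privacy epoch of $m$ rounds, rDP-Volume-match as specified in §3.1 is $(\varepsilon^{\mathsf{in}}+\varepsilon^{\mathsf{out}},\delta^{\mathsf{out}})$-$(\varepsilon^{\mathsf{out}},\delta^{\mathsf{out}})$-$m$-round-differentially-private.*

Both halves come from the following inequality.

▶ **Lemma 3.** *Let $\bar{\mathbf x},\bar{\mathbf x}'$ be equal or neighbouring, and let $d$ be the number of traders $i\neq h$ whose match bit in round $j$ differs between them. Let $a$ and $a'$ be possible values of $y_h$ under $\bar{\mathbf x}$ and $\bar{\mathbf x}'$, respectively. Then, for every $\mathcal S$,*

$$\Pr_{\bar{\mathbf x}}[V\in\mathcal S\mid y_h=a]\le e^{d\varepsilon^{\mathsf{in}}+\varepsilon^{\mathsf{out}}}\Pr_{\bar{\mathbf x}'}[V\in\mathcal S\mid y_h=a']+\delta^{\mathsf{out}}.$$

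**Proof.** (Theorem 2) Since $y_h$ has at most two values, (b) is the case $\bar{\mathbf x}'=\bar{\mathbf x}$, $d=0$ of Lemma 3. Averaging the lemma over $a$ and $a'$ gives (a), provided that $d\le1$.

To bound $d$, by symmetry let the order of $h$ change from a dummy to a buy. By (1), other buyers can only lose their match and sellers can only gain one. So each of the $d$ changes adds one to the number of matched sells minus matched buys among the traders other than $h$. By balance, this difference is $0$ before and $\mathsf{match}_h$ after. Hence $d=\mathsf{match}_h\le1$. ◀

**Proof.** (Lemma 3) Let $\omega$ list all random draws of the epoch except the coin $c_h$ of round $j$. For fixed inputs, $y_h$ depends only on $c_h$, so conditioning on $y_h$ does not affect the distribution of $\omega$. By (3), the view is a function $V(\bar{\mathbf x},y_h,\omega)$.

Define $\phi(\omega)$ by making two changes in round $j$:

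> flip the coins of the $d$ traders, and replace $\rho$ by $\rho+a-a'$.

Call $\omega$ *good* if the new value of $\rho$ lies in $\{0,\dots,\rho^{\mathsf{max}}\}$. The values $a,a'$ lie both in $\{0,1\}$ or both in $\{0,-1\}$, so $|a-a'|\le1$. Thus $\omega$ is good unless $\rho$ equals one particular endpoint, which has probability $\delta^{\mathsf{out}}$ by (2).

On good $\omega$, the map $\phi$ is injective. Passing from $(\bar{\mathbf x},a,\omega)$ to $(\bar{\mathbf x}',a',\phi(\omega))$ preserves $\mathsf{match}_i\oplus c_i$ for all $i\ne h$, and it preserves $\rho+y_h$. By (3), it therefore preserves the view. By (2), each flip changes the probability of $\omega$ by a factor of at most $e^{\varepsilon^{\mathsf{in}}}$, and the shift by a factor of at most $e^{\varepsilon^{\mathsf{out}}}$. Summing over the good $\omega$ with $V(\bar{\mathbf x},a,\omega)\in\mathcal S$ gives

$$\begin{aligned}
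\Pr_{\bar{\mathbf x}}[V\in\mathcal S\mid y_h=a]-\delta^{\mathsf{out}}
&\le\sum_\omega\Pr[\omega]
\le e^{d\varepsilon^{\mathsf{in}}+\varepsilon^{\mathsf{out}}}\sum_\omega\Pr[\phi(\omega)]\\
&\le e^{d\varepsilon^{\mathsf{in}}+\varepsilon^{\mathsf{out}}}\Pr_{\bar{\mathbf x}'}[V\in\mathcal S\mid y_h=a'].
\end{aligned}$$

◀

## 4 Related market mechanisms

The proof of the main theorem is complete. This section records its scope, with proofs in Appendix A.

### 4.1 Variants of volume matching

The description in [3] admits two other readings. One sentence of its §4.1 assigns matches at random, although its Fig. 6 and its proofs use a deterministic rule. Its Fig. 2 can be read as drawing the two frozen amounts independently, although its text fixes their sum. Neither reading satisfies the theorem, so the conventions of §3.1 do not weaken it.

▶ **Proposition 4.** *Consider (b) with parameters $(\varepsilon^{\mathsf{out}},\delta^{\mathsf{out}})$.*

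1. *If the matched orders on the larger side are chosen uniformly at random, it fails for $n\ge3$ and all sufficiently large $\varepsilon^{\mathsf{in}}$.*
2. *If the two frozen amounts are independent copies of $\rho$, it fails for every admissible choice of parameters.*

Theorem 2 holds for every fixed priority order in each round, by the same proof. For a random order drawn independently of the inputs, (a) therefore holds by averaging, and (b) holds conditionally on the orders drawn.

### 4.2 Double auctions

In rDP-double-auction [3, §4.2], an order also names the prices it accepts from a finite list, and a dummy accepts none. Let $u(r)$ be the smaller of the numbers of buys and sells accepting price $r$. In each round, the curator publishes a price $r$ drawn with probability proportional to $e^{\varepsilon_1u(r)/2}$, where $\varepsilon_1>0$. It then runs the mechanism of §3.1, treating orders that do not accept $r$ as dummies. The prices are part of the view.

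▶ **Corollary 5.** *Over a privacy epoch, rDP-double-auction satisfies (a) with parameters $(\varepsilon_1+\varepsilon^{\mathsf{in}}+\varepsilon^{\mathsf{out}},\delta^{\mathsf{out}})$. Conditionally on the clearing prices, it satisfies (b) with parameters $(\varepsilon^{\mathsf{out}},\delta^{\mathsf{out}})$. Without this conditioning, that bound can fail.*

The unconditional bound is asserted in the proof of [3, Theorem 15]. The obstacle is that an execution shows the public price to be acceptable to the trader.

## 5 Future work

Definition 1 fixes all inputs in advance, and Lemma 3 uses this to make $y_h$ independent of the remaining randomness. If orders are chosen from earlier outputs, or priorities are secret and random, then $y_h$ also carries information about those choices. It would be useful to determine the best correlated-output parameters in these settings.

## A Proofs

In the examples below, unmentioned traders submit dummies. Note that $\delta^{\mathsf{out}}\le1/2$, since both endpoints in (2) have this mass.

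**Proof.** (Proposition 4) For the first claim, take an honest buyer $h$, a corrupted buyer $i$ and one seller. Let $q=1/(1+e^{\varepsilon^{\mathsf{in}}})$. Each buyer trades with probability $1/2$, and both trade with probability $q(1-q)$. Hence

$$\Pr[y_i=1\mid y_h=0]=1-2q(1-q),\qquad \Pr[y_i=1\mid y_h=1]=2q(1-q).$$

As $\varepsilon^{\mathsf{in}}\to\infty$, these tend to $1$ and $0$, which contradicts (b).

For the second claim, take a single honest buyer, and call the frozen amounts $\rho_0,\rho_1$. The provider's balances change by $(-y_h-\rho_0,\ y_h-\rho_1)$. Consider the event that the first change is $-1-\rho^{\mathsf{max}}$ or the second is $+1$. It is impossible given $y_h=0$. Given $y_h=1$, it has probability $2\delta^{\mathsf{out}}-(\delta^{\mathsf{out}})^2>\delta^{\mathsf{out}}$. ◀

**Proof.** (Corollary 5) Given the sequence $\bar r$ of clearing prices, the epoch is one of rDP-Volume-match with fixed inputs, and neighbouring inputs remain neighbouring. Theorem 2 thus applies conditionally on $\bar r$, which proves the claim about (b).

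Between neighbouring inputs, each $u(r)$ in round $j$ changes by at most $1$. Each weight, and also their sum, changes by a factor of at most $e^{\varepsilon_1/2}$. So $\Pr_{\bar{\mathbf x}}[\bar r]\le e^{\varepsilon_1}\Pr_{\bar{\mathbf x}'}[\bar r]$, which is the usual bound for the exponential mechanism. Therefore

$$\begin{aligned}
\Pr_{\bar{\mathbf x}}[V\in\mathcal S]
&\le\sum_{\bar r}\Pr_{\bar{\mathbf x}}[\bar r]\Big(e^{\varepsilon^{\mathsf{in}}+\varepsilon^{\mathsf{out}}}\Pr_{\bar{\mathbf x}'}[V\in\mathcal S\mid\bar r]+\delta^{\mathsf{out}}\Big)\\
&\le e^{\varepsilon_1+\varepsilon^{\mathsf{in}}+\varepsilon^{\mathsf{out}}}\Pr_{\bar{\mathbf x}'}[V\in\mathcal S]+\delta^{\mathsf{out}}.
\end{aligned}$$

Finally, take two prices $r_1<r_2$ and a single honest buyer who accepts only $r_1$. Both utilities vanish, so the price is uniform. The buyer trades with positive probability, but never at $r_2$. Hence $\Pr[r=r_2\mid y_h=1]=0$, whereas $\Pr[r=r_2\mid y_h=0]>1/2\ge\delta^{\mathsf{out}}$. ◀
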